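# Adaptive approximation of monotone functions: optimality up to a constant factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the task of recovering a non-decreasing function $f:[0,1]\to[0,1]$ within $\varepsilon$ in $L^p(\mu)$ norm from adaptively chosen evaluations. Gaillard, Gerchinovitz and de Montbrun proved that the GreedyBox algorithm stops after $O(p^2N\log^2(1/\varepsilon))$ evaluations, where $N$ is the box-covering number of $f$. Their lower bound has no logarithm. We close this gap in two ways.

First, for every probability measure $\mu$, we lower the upper bound to $12N+2pN\log_2(1+1/(2N\varepsilon))$. No algorithm admits a bound of smaller order in terms of $N$. For the Lebesgue measure and right-continuous functions that are continuous at $1$, we also find the exact leading term.

Second, for the Lebesgue measure, we introduce a quantity that gives the order of the sample complexity of GreedyBox on each individual function. We deduce that around *every* $f$, GreedyBox is optimal up to a factor independent of $f$, $\varepsilon$ and $p$. This holds even against randomized algorithms that may fail with probability $1/3$ and that know $f$ up to a small Lipschitz change of variable.

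## 1 Introduction

Let $\mathcal M$ be the set of non-decreasing functions from $[0,1]$ to $[0,1]$. Fix a real number $p\ge1$ and a probability measure $\mu$ on $[0,1]$. How many values of an unknown $f\in\mathcal M$ must be observed to recover it within $\varepsilon$ in $L^p(\mu)$ norm? The answer depends strongly on $f$. Gaillard, Gerchinovitz and de Montbrun [7] determined it, for fixed $p$, up to a factor $\log^2(1/\varepsilon)$. The aim of this paper is to remove that factor.

***Online protocol.*** An algorithm evaluates $f$ at points $x_1,x_2,\ldots\in[0,1]$. Each point, and the decision to stop, is a measurable function of the past observations and of an independent random seed. After $\nu$ evaluations the algorithm returns a measurable function $\hat f$.

***Learning goal.*** An algorithm is *$(\varepsilon,\delta)$-correct on* $\mathcal G\subseteq\mathcal M$ if, on every $f\in\mathcal G$, it stops almost surely and $\|\hat f-f\|_p\le\varepsilon$ with probability at least $1-\delta$. We write

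$$Q_\delta(\mathcal G,\varepsilon)=\inf\ \sup_{f\in\mathcal G}\mathbb E_f[\nu],$$

where the infimum is over all such algorithms.

The results of [7] involve the box-covering number $\mathcal N_p(f,\varepsilon)$, recalled in Section 1.2. By [7, Theorem 1], a deterministic algorithm that is $(\varepsilon,0)$-correct on $\mathcal M$ makes at least $\mathcal N_p(f,2\varepsilon)-1$ evaluations on each $f$. By [7, Theorem 2], the stopping time of GreedyBox satisfies, for $\varepsilon\le 1$,

$$\tau_\varepsilon(f)\le 32p^2\bigl(\log_2(2/\varepsilon^2)+2\bigr)^2\,\mathcal N_p(f,\varepsilon).\tag{1}$$

To our knowledge, these are the best bounds known so far.

***Main intuitions and informal presentation of the results.*** A box-cover measures the cost of checking an approximation when the right evaluation points are known. It ignores the cost of finding those points. A single jump is covered by two boxes, yet locating it takes a binary search. Some functions must therefore pay a logarithm, while others, such as $x\mapsto x$, need not.

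To account for both costs, attach to every $x$ a window $[x-r(x),x+r(x)]$. Require the oscillation of $f$ over these windows to have $L^p$ norm at most $\varepsilon$, and pay $\int_0^1 dx/r(x)$. Near a jump at $x_0$, most windows must have $r(x)\le|x-x_0|$, so the logarithm appears by itself. We show that the smallest possible payment has the same order as the number of evaluations of GreedyBox.

For the matching lower bound, we extract from $f$ a family of nested intervals and slide each of them to the left or to the right at random. One evaluation reveals at most two of these random choices on average. An accurate output requires a fixed proportion of them.

### 1.1 Contributions and outline of the paper

- In Section 2 we prove two lower bounds for randomized algorithms. Theorem 1 holds around every $f$ and involves a new quantity, the *window number* $\mathcal S_p(f,\varepsilon)$. Theorem 2 shows that one logarithm is unavoidable in any bound expressed through $\mathcal N_p(f,\varepsilon)$.
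- In Section 3 we match both. Theorem 3 replaces (1) by a bound with a single logarithm, for every $\mu$. Theorem 4 shows that $\mathcal S_p(f,\varepsilon)/(13p)\le\tau_\varepsilon(f)\le24\,\mathcal S_p(f,\varepsilon)$. Our main result, Corollary 1, is that GreedyBox is locally optimal up to a constant factor at every $f$.
- In Section 4 we obtain the exact leading term under a one-sided continuity assumption. We also show that the logarithm disappears when $\mathcal N_p(f,\cdot)$ is bounded by a power.

Theorems 1, 2 and 4 are stated for the Lebesgue measure. They carry over to any $\mu$ whose distribution function $F$ is a homeomorphism of $[0,1]$, by working with $f\circ F^{-1}$.

### 1.2 Important definitions and notation

***Standard notation.*** We write $|E|$ for Lebesgue measure, $\#E$ for cardinality, and $x_+=\max\{x,0\}$. A set is *$s$-separated* if its distinct points are at distance at least $s$. Each $f\in\mathcal M$ is extended to $\mathbb R$ by $f(0)$ on the left and $f(1)$ on the right.

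***Height and weight.*** For an open interval $I=(a,b)$, let

$$h(I)=f(b)-f(a),\qquad w(I)=\mu(I)\,h(I)^p .$$

The weight $w(I)$ is the $p$-th power of the generalized area of [7]. In the Lebesgue case we use $w(I)=|I|h(I)^p$ for all bounded intervals of $\mathbb R$.

***Box-covering number*** [7]. An *$\varepsilon$-cover of $f$ with $n$ boxes* consists of knots $0=c_0<\dots<c_n=1$ and numbers $y_j^-\le y_j^+$ such that $y_j^-\le f\le y_j^+$ on $J_j=(c_{j-1},c_j)$ and

$$\sum_{j=1}^n A_j\le\varepsilon^p,\qquad\text{where } A_j=\mu(J_j)(y_j^+-y_j^-)^p .$$

The least such $n$ is $\mathcal N_p(f,\varepsilon)$. Splitting boxes gives an $\varepsilon$-cover with $n$ boxes for every larger $n$.

***Window number.*** Let $\omega_f(x,s)=f(x+s)-f(x-s)$. We define

$$\mathcal S_p(f,\varepsilon)=\inf\left\{\int_0^1\frac{dx}{r(x)}\ :\ r:[0,1]\to(0,1]\text{ Borel},\ \int_0^1\omega_f\bigl(x,r(x)\bigr)^p\,dx\le\varepsilon^p\right\}.\tag{2}$$

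Clearly $\mathcal S_p(f,\varepsilon)\ge1$. It is finite because $\int_0^1\omega_f(x,s)^pdx\le2s$ for constant $s$.

***Neighborhood of a function.*** For $\eta\in(0,1/2]$, let

$$\mathcal V_\eta(f)=\bigl\{f\circ\phi\ :\ \phi:[0,1]\to\mathbb R,\ \phi-\mathrm{id}\text{ is $\eta$-Lipschitz and bounded by $\eta$ in absolute value}\bigr\}.$$

Every such $\phi$ is increasing, so $f\in\mathcal V_\eta(f)\subseteq\mathcal M$.

### 1.3 Related works

Worst-case integration of monotone functions was studied by Kiefer [9] and Novak [10]. The greedy splitting rule goes back to [10]. Its $f$-dependent analysis in $L^p(\mu)$ is due to [7]. From that paper we reuse the halving property of the certificate, and the idea of sorting the algorithm's boxes by whether they meet a knot of an optimal cover.

The closest precedent for Theorems 2 and 3 is the work of Baran, Demaine and Katz [2] on integrating Lipschitz functions. They give a deterministic algorithm using $O(\mathrm{OPT}\log(1/(\varepsilon\,\mathrm{OPT})))$ samples, where $\mathrm{OPT}$ is the cost of the best deterministic algorithm tuned to the instance. They also show that this order is optimal. Theorems 2 and 3 have the same shape in our setting. Such statements give optimality on the hardest function with a given covering number, whereas Corollary 1 gives it around each function.

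Integrals of an inverse local scale describe the complexity of certified Lipschitz optimization [8, 1, 13]. Simchowitz, Jamieson, Suchow and Griffiths [12] use such an integral for active convex regression in $L^\infty$. Their lower bound is built on disjoint intervals and loses a logarithm. These works inspired definition (2), and nested intervals let us avoid a similar loss. For constant $r$, the constraint in (2) is a bound on the averaged modulus of smoothness of Sendov and Popov [11]. Local benchmarks are common in shape-constrained statistics [4, 5].

Counting the dyadic intervals above a threshold is a classical tool of adaptive approximation [6]. Near-best tree approximation [3] compares an algorithm with the best bisection tree, while we compare with arbitrary evaluation strategies. Averaging over random signs, and combining Kraft's inequality with a volume bound, are standard lower-bound techniques.

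## 2 Lower bounds

In this section $\mu$ is the Lebesgue measure.

### 2.1 A lower bound around every function

**Theorem 1.** *For all $f\in\mathcal M$, $p\ge1$, $\varepsilon>0$ and $\eta\in(0,1/2]$,*

$$1+Q_{1/3}\bigl(\mathcal V_\eta(f),\varepsilon\bigr)\ \ge\ 2^{-40}\,\eta^4\,\mathcal S_p(f,2\varepsilon).$$

The algorithms in this statement may depend on $f$, and nothing is required of them outside $\mathcal V_\eta(f)$. We have not tried to optimize the constant. Section 2.3 explains why a neighborhood is needed.

### 2.2 Proof of Theorem 1

For $\theta>0$, set

$$r_\theta(x)=\sup\{s\in(0,1]:s\,\omega_f(x,s)^p\le\theta\},\qquad \Sigma_\theta=\int_0^1\frac{dx}{r_\theta(x)} .$$

The map $s\mapsto s\,\omega_f(x,s)^p$ is non-decreasing, and $r_\theta\ge\min\{\theta,1\}$. If $s$ satisfies the constraint at $x$, then $s-|x-y|$, when positive, satisfies it at $y$. Hence $r_\theta$ is $1$-Lipschitz.

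We use two lemmas, proved in Appendix A. The first compares $\Sigma_\theta$ with the window number.

**Lemma 1.** *If $K\ge\max\{6,\ 16\theta\Sigma_\theta/\varepsilon^p\}$, then $\mathcal S_p(f,\varepsilon)\le K\Sigma_\theta$.*

The second provides the nested intervals. Let $\beta=32/\eta\ge64$ and $\rho_k=\beta^{-k}$. To a pair $v=(x,k)$, with $x\in[0,1]$ and $k\ge1$ an integer, we attach a *zone* and a *core*:

$$Z_v=(x-\rho_k,\ x+\rho_k),\qquad C_v=(x-6\rho_{k+1},\ x+6\rho_{k+1}).$$

**Lemma 2.** *For every $\theta>0$ there is a finite set $\mathcal F$ of such pairs with the following properties.*

1. *For distinct $v,v'\in\mathcal F$, either the two zones are disjoint, or the zone of one lies in the core of the other.*
2. *For every $v\in\mathcal F$, we have $w(C_v)\ge\theta n_v$, where $n_v=\#\{v'\in\mathcal F:Z_{v'}\subseteq Z_v\}$.*
3. *$\Sigma_\theta\le\beta^2(1+28\,\#\mathcal F)$.*

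By property 1, inclusion of zones makes $\mathcal F$ a forest, and $n_v$ is the size of the subtree rooted at $v$.

*Proof of Theorem 1.* Take an algorithm that is $(\varepsilon,1/3)$-correct on $\mathcal V_\eta(f)$ and makes at most $q<\infty$ evaluations in expectation on each function of this set. Apply Lemma 2 with

$$\theta=\frac{(2\varepsilon)^p}{3(q+1)} .$$

We will show that $\#\mathcal F\le12(q+1)$.

*Step 1. A random element of $\mathcal V_\eta(f)$.* For $v\in\mathcal F$, let $u_v$ be the continuous function equal to the constant $|C_v|$ on $C_v$, equal to $0$ outside $Z_v$, and affine on both components of $Z_v\setminus C_v$. Its nonzero slopes are $\pm\lambda$, with $\lambda=12/(\beta-6)$. Draw independent uniform signs $\sigma_v\in\{-1,1\}$, independently of the seed, and put

$$\psi=\mathrm{id}+\sum_{v\in\mathcal F}\sigma_vu_v .$$

The sets $Z_v\setminus C_v$ are pairwise disjoint by property 1. So the slopes of $\psi$ lie in $[1-\lambda,1+\lambda]$, and this remains true if some terms of the sum are dropped. In particular $\psi$ is an increasing bijection of $\mathbb R$. It fixes both endpoints of $D=[-1/\beta,1+1/\beta]$, an interval that contains all the zones.

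Let $L$ be the increasing affine map from $[0,1]$ onto $D$, and let $\phi=\psi^{-1}\circ L$. The slopes of $\phi$ lie between

$$\frac{1+2/\beta}{1+\lambda}\ge1-\lambda\ge1-\eta\qquad\text{and}\qquad\frac{1+2/\beta}{1-\lambda}\le\frac{\beta-4}{\beta-18}\le1+\eta .$$

Thus $\phi-\mathrm{id}$ is $\eta$-Lipschitz. Its absolute value is $1/\beta$ at $0$ and at $1$, hence at most $1/\beta+\eta/2\le\eta$ everywhere. Therefore $f\circ\phi\in\mathcal V_\eta(f)$.

We run the algorithm on $f\circ\phi$. Through $L$, it can be viewed as evaluating $G=f\circ\psi^{-1}$ at points of $D$ and returning a function $\hat G$ on $D$. Since $|D|\le2$,

$$\mathbb E[\nu]\le q,\qquad \mathbb P\left(\int_D|\hat G-G|^p>2\varepsilon^p\right)\le\frac13 .\tag{3}$$

Let $s_v=\sum\sigma_{v'}|C_{v'}|$, where the sum is over the strict ancestors $v'$ of $v$. Evaluating $\psi$ at the endpoints of $Z_v$ and $C_v$ gives

$$\psi(Z_v)=Z_v+s_v,\qquad\psi(C_v)=C_v+s_v+\sigma_v|C_v| .\tag{4}$$

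*Step 2. Each evaluation reveals at most two signs on average.* Initially all signs are hidden. When the algorithm asks for $G(z)$, we descend the forest as follows. If some root $v$ has $z\in\psi(Z_v)$, we visit it and reveal $\sigma_v$, unless this sign is already known. We then look for a child $v'$ of $v$ with $z\in\psi(Z_{v'})$ and treat it in the same way. The descent ends when there is no such node. By (4), each decision depends only on signs that are already revealed.

The visited nodes are exactly those whose zone contains $y=\psi^{-1}(z)$. So $y$ is the unique solution of

$$y+\sum_{v\text{ visited}}\sigma_vu_v(y)=z,$$

and the answer $G(z)=f(y)$ is determined by $z$ and the revealed signs.

Given the seed, the whole run is therefore produced by reading signs one at a time, each chosen as a function of those read before. Consequently, at every stage and also at termination, the hidden signs are independent and uniform given the seed and the revealed signs.

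Suppose that $\sigma_v$ is about to be revealed during the evaluation at $z$. The two possible positions of $\psi(C_v)$ in (4) are disjoint. So with conditional probability at least $1/2$ we have $z\notin\psi(C_v)$, and the descent ends at $v$. The conditional expectation of the number of signs revealed by one evaluation is thus at most $\sum_{j\ge0}2^{-j}=2$. If $R$ is the set of nodes revealed at termination, we get

$$\mathbb E[\#R]\le2\sum_{i\ge1}\mathbb P(\nu\ge i)\le2q .\tag{5}$$

*Step 3. Hidden signs cause errors.* Condition on the seed and on the signs revealed at termination. This determines $R$ and $\hat G$. Let $U$ be the set of nodes outside $R$ whose strict ancestors all belong to $R$. Since $R$ is closed under taking ancestors,

$$\sum_{v\in U}n_v=\#\mathcal F-\#R.$$

For $v\in U$, the intervals $C_v+s_v\subseteq\psi(Z_v)$ are determined, pairwise disjoint, and contained in $D$.

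Fix $v\in U$ and write $C_v=(a,b)$. If $\sigma_v=1$, then $\psi(a)=b+s_v$, so $G\le f(a)$ on $C_v+s_v$. If $\sigma_v=-1$, then $\psi(b)=a+s_v$, so $G\ge f(b)$ on $C_v+s_v$. The integral of $|\hat G-G|^p$ over $C_v+s_v$ is therefore at least $\ell_v(\sigma_v)$, where

$$\ell_v(1)=\int_{C_v+s_v}\bigl(\hat G-f(a)\bigr)_+^p,\qquad \ell_v(-1)=\int_{C_v+s_v}\bigl(f(b)-\hat G\bigr)_+^p .$$

By convexity and property 2,

$$\ell_v(1)+\ell_v(-1)\ge2^{1-p}w(C_v)\ge2^{1-p}\theta n_v.$$

The sums $\sum_{v\in U}\ell_v(\sigma_v)$ and $\sum_{v\in U}\ell_v(-\sigma_v)$ have the same conditional law, and they add up to at least $2^{1-p}\theta(\#\mathcal F-\#R)$. Hence, with conditional probability at least $1/2$,

$$\int_D|\hat G-G|^p\ \ge\ 2^{-p}\theta\,(\#\mathcal F-\#R)=\frac{\#\mathcal F-\#R}{3(q+1)}\,\varepsilon^p.\tag{6}$$

*Step 4. Conclusion.* Suppose that $\#\mathcal F>12(q+1)$. On the event $\#R\le\#\mathcal F/2$, the right-hand side of (6) exceeds $2\varepsilon^p$. By (3), this event has probability at most $2/3$. Then $\mathbb E[\#R]\ge\#\mathcal F/6>2q$, which contradicts (5).

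So $\#\mathcal F\le12(q+1)$, and property 3 gives $\Sigma_\theta\le337\beta^2(q+1)$. We may apply Lemma 1 at accuracy $2\varepsilon$ with $K=1800\beta^2$, because $16\cdot337/3\le1800$. This gives

$$\mathcal S_p(f,2\varepsilon)\le1800\cdot337\,\beta^4(q+1)\le2^{40}\eta^{-4}(q+1).\qquad\blacksquare$$

### 2.3 A lower bound in terms of the box-covering number

For an integer $m\ge1$, let $\mathcal G_m$ be the set of staircases

$$f_u(x)=\frac1m\sum_{i=1}^m\mathbf 1\Bigl\{x\ge\frac{i-1+u_i}{m}\Bigr\},\qquad u\in(0,1)^m .$$

Their box-covering number is at most $m+1$ at every scale.

**Theorem 2.** *For all $m\ge1$, $p\ge1$, $\varepsilon>0$ and $\delta\in[0,1)$,*

$$Q_\delta(\mathcal G_m,\varepsilon)\ \ge\ (1-\delta)\,m\left(p\log_2\frac1{2m\varepsilon}-3\right)-1 .$$

*Proof.* We may assume that the large bracket is positive. Draw $u$ uniformly and fix the seed. An evaluation in $[(i-1)/m,i/m]$ returns either $(i-1)/m$ or $i/m$. The terminating runs thus form a prefix-free set of binary words $\gamma$, whose lengths $d_\gamma$ satisfy Kraft's inequality $\sum_\gamma2^{-d_\gamma}\le1$.

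Let $\pi_\gamma$ be the volume of the set of those $u$ that produce $\gamma$ and for which the output is $\varepsilon$-accurate. Since $\|f_u-f_{u'}\|_p^p=m^{-p-1}\sum_i|u_i-u'_i|$, this set lies in an $\ell^1$ ball of radius $m(2m\varepsilon)^p$. Using $m!\ge(m/e)^m$, we obtain

$$\pi_\gamma\le\frac{\bigl(2m(2m\varepsilon)^p\bigr)^m}{m!}\le\bigl(8(2m\varepsilon)^p\bigr)^m=:V<1 .$$

Let $\pi=\sum_\gamma\pi_\gamma$. The log-sum inequality gives $\sum_\gamma\pi_\gamma\log_2(\pi_\gamma2^{d_\gamma})\ge\pi\log_2\pi\ge-1$. The mean number of evaluations for this seed is therefore at least

$$\sum_\gamma\pi_\gamma d_\gamma\ge\sum_\gamma\pi_\gamma\log_2\frac1{\pi_\gamma}-1\ge\pi\log_2\frac1V-1 .$$

The average of $\pi$ over the seed is at least $1-\delta$, which proves the theorem. $\blacksquare$

Any one staircase can be verified with $2m+2$ evaluations: at $0$, at $1$, at each jump, and just before each jump. An algorithm can try this first and switch to a general method if the check fails. By Theorem 2, no single algorithm is within a constant factor of all these tuned algorithms. Constant-factor optimality is thus impossible in a pointwise sense, which is why Theorem 1 uses a neighborhood.

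## 3 Upper bounds

### 3.1 Algorithm and main results

We analyze GreedyBox [7, 10] without changing its evaluation or stopping rules.

> **GreedyBox.** Evaluate $f(0)$ and $f(1)$. Set $t=1$ and $\mathcal P_1=\{(0,1)\}$. While the certificate $\xi_t=\sum_{I\in\mathcal P_t}w(I)$ exceeds $\varepsilon^p$:
>
> 1. Pick an interval $I=(a,b)\in\mathcal P_t$ of largest weight.
> 2. Evaluate $f$ at a median $x$ of $\mu(\cdot\mid I)$.
> 3. Form $\mathcal P_{t+1}$ by replacing $I$ with its *children* $(a,x)$ and $(x,b)$, and increase $t$ by one.

The final value of $t$ is $\tau_\varepsilon(f)$, and the number of evaluations is $\tau_\varepsilon(f)+1$. Ties and medians may be chosen arbitrarily.

The piecewise-affine interpolant returned in [7] is within $h(I)$ of $f$ on each $I\in\mathcal P_t$, so its error is at most $\varepsilon$. One can instead return $(f(a)+f(b))/2$ on each $(a,b)\in\mathcal P_t$, and the observed values at the evaluation points. This halves the error bound. Running GreedyBox at level $2\varepsilon$ with this output gives an algorithm that is $(\varepsilon,0)$-correct on $\mathcal M$ and makes $\tau_{2\varepsilon}(f)+1$ evaluations. We call it *mid-height GreedyBox*.

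**Theorem 3.** *Let $\mu$ be any probability measure on $[0,1]$. For all $f\in\mathcal M$, $p\ge1$ and $\varepsilon>0$, with $N=\mathcal N_p(f,\varepsilon)$,*

$$\tau_\varepsilon(f)\le12N+2pN\log_2\Bigl(1+\frac1{2N\varepsilon}\Bigr).$$

**Theorem 4.** *Let $\mu$ be the Lebesgue measure. For all $f\in\mathcal M$, $p\ge1$ and $\varepsilon>0$,*

$$\frac{\mathcal S_p(f,\varepsilon)}{13p}\le\tau_\varepsilon(f)\le24\,\mathcal S_p(f,\varepsilon),\qquad\text{and}\qquad\sup_{g\in\mathcal V_{1/2}(f)}\tau_\varepsilon(g)\le416\,\mathcal S_p(f,\varepsilon).$$

Theorems 1 and 4 immediately give our main result.

**Corollary 1.** *Let $\mu$ be the Lebesgue measure. There is an absolute constant $C$ such that, for all $f\in\mathcal M$, $p\ge1$, $\varepsilon>0$ and $\eta\in(0,1/2]$,*

$$Q_{1/3}\bigl(\mathcal V_\eta(f),\varepsilon\bigr)\le\sup_{g\in\mathcal V_\eta(f)}\bigl(\tau_{2\varepsilon}(g)+1\bigr)\le417\,\mathcal S_p(f,2\varepsilon)\le\frac C{\eta^4}\Bigl(1+Q_{1/3}\bigl(\mathcal V_\eta(f),\varepsilon\bigr)\Bigr).$$

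We comment on these statements before turning to the proofs.

*One logarithm instead of two.* Theorem 3 is stronger than (1) for all $f$, $\mu$, $p$ and $\varepsilon\le1$. By Theorem 2, no algorithm has a bound of smaller order over all functions with box-covering number at most $N$, in the range $2\le N\le c/\varepsilon$, where $c>0$ is an absolute constant. Recall that $\mathcal N_p(f,\varepsilon)\le\lceil1/\varepsilon\rceil$ always holds [7, Lemma 1].

*No logarithmic gap at any function.* Fix $\eta$. Mid-height GreedyBox knows only that its input is monotone, and it never fails. By Corollary 1, knowing the input up to a small change of variable, using randomness, and failing one time in three can together save only a constant factor.

*The neighborhood does not inflate the benchmark.* By Theorem 4, every $g\in\mathcal V_\eta(f)$ satisfies $\tau_\varepsilon(g)=O(p\,\tau_\varepsilon(f))$. So, for fixed $p$, the lower bound does not come from nearby functions on which GreedyBox is much slower than on $f$.

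### 3.2 Proof of Theorem 3

In the proofs we let GreedyBox run as long as $\xi_t>0$, and we set $\xi_t=0$ afterwards. The intervals it creates form a binary tree with root $(0,1)$. A child has at most half the measure of its parent, so $\mu(I)\le2^{-d}$ at depth $d$. For $\theta>0$, let $\mathcal T_\theta$ be the set of intervals of this tree whose weight exceeds $\theta$.

The next two lemmas are proved in Appendix A. Parts (a) and (b) of the first come from [7, Lemma 4] and its proof.

**Lemma 3.**

*(a) The two children of $I$ have total weight at most $w(I)/2$.*

*(b) For all $t\ge1$, $\xi_{2t}\le\xi_t/2$.*

*(c) The set $\mathcal T_\theta$ is finite, and at time $t=1+\#\mathcal T_\theta$ all intervals of $\mathcal P_t$ have weight at most $\theta$.*

Given an $\varepsilon$-cover of $f$, call an interval $I=(a,b)\subseteq(0,1)$ *inner* if, for some $j$, we have $I\subseteq J_j$ and $y_j^-\le f(a)\le f(b)\le y_j^+$. Otherwise call it *crossing*. Subintervals of an inner interval are inner.

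**Lemma 4.** *Fix an $\varepsilon$-cover of $f$ with $n$ boxes.*

*(a) A family of pairwise disjoint crossing intervals has at most $2n$ members.*

*(b) If all intervals of $\mathcal P_t$ have weight at most $\varepsilon^p/(4n)$, then $\xi_t\le\varepsilon^p$.*

*Proof of Theorem 3.* Fix an $\varepsilon$-cover with $n$ boxes and set $\theta=\varepsilon^p/(4n)$. Let $m$ be an upper bound on the size of any family of pairwise disjoint crossing intervals. By Lemmas 3(c) and 4(b), $\tau_\varepsilon(f)\le1+\#\mathcal T_\theta$. We count the two kinds of intervals in $\mathcal T_\theta$ separately.

*Inner intervals.* We claim that the subtree rooted at any interval $I$ contains at most $w(I)/\theta$ members of $\mathcal T_\theta$. If $w(I)\le\theta$, it contains none. If $\theta<w(I)\le2\theta$, it contains exactly one, by Lemma 3(a). If $w(I)>2\theta$, induction on the number of members and Lemma 3(a) bound their number by $1+w(I)/(2\theta)\le w(I)/\theta$.

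The maximal inner members of $\mathcal T_\theta$ are pairwise disjoint, and those lying in $J_j$ have total weight at most $A_j$. So $\mathcal T_\theta$ has at most $\varepsilon^p/\theta=4n$ inner members.

*Crossing intervals.* Let $d_0=\lceil\log_2n\rceil$. At most $2^{d_0}-1\le2n-1$ intervals have depth less than $d_0$.

Among the crossing members of $\mathcal T_\theta$ of depth at least $d_0$, let $I_1,\dots,I_k$ be the minimal ones for inclusion, with depths $d_1,\dots,d_k$. They are pairwise disjoint, so $k\le m$ and $\sum_ih(I_i)\le1$. Every crossing member of depth at least $d_0$ contains some $I_i$, so there are at most $\sum_{i=1}^k(d_i-d_0+1)$ such members.

From $\theta<2^{-d_i}h(I_i)^p$ we get $d_i-d_0+1\le3+p\log_2(h(I_i)/\varepsilon)$. By concavity of the logarithm,

$$\sum_{i=1}^k(d_i-d_0+1)\le3k+pk\log_2\frac1{k\varepsilon},$$

where the right-hand side is read as $0$ if $k=0$. Adding the three counts gives

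$$\tau_\varepsilon(f)\le6n+3m+p\max_{0\le k\le m}k\log_2\frac1{k\varepsilon}.\tag{7}$$

Now take $n=N$ and $m=2N$, as Lemma 4(a) allows. The theorem follows because $k\log_2(1/(k\varepsilon))\le k\log_2(1+1/(k\varepsilon))$, and the latter expression increases with $k$. $\blacksquare$

### 3.3 Proof of Theorem 4

Both upper bounds rest on the following lemma, proved in Appendix A.

**Lemma 5.** *Let $\mu$ be the Lebesgue measure, $f\in\mathcal M$, and $A,B>0$. Suppose that a Borel function $r:[0,1]\to(0,1]$ satisfies*

$$\int_0^1\frac{dx}{r(x)}\le A\qquad\text{and}\qquad\int_0^1\omega_f(x,r(x))^p\,dx\le B.$$

*Then GreedyBox run on $f$ has $\xi_t\le4B$ for some $t\le4A+2$.*

*Proof of Theorem 4. Step 1. Upper bound at $f$.* Let $r$ be admissible in (2), and let $S=\int_0^1dx/r(x)\ge1$, which we may assume finite. Lemma 5 gives $t\le6S$ with $\xi_t\le4\varepsilon^p$. By Lemma 3(b), $\xi_{4t}\le\varepsilon^p$. So $\tau_\varepsilon(f)\le24S$, and we take the infimum over $r$.

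*Step 2. Upper bound on the neighborhood.* Let $g=f\circ\phi\in\mathcal V_{1/2}(f)$. The slopes of $\phi$ lie in $[1/2,3/2]$ and its range lies in $[-1/2,3/2]$. Fold this last interval onto $[0,1]$ by setting $\chi(y)=-y$ for $y<0$, $\chi(y)=y$ on $[0,1]$, and $\chi(y)=2-y$ for $y>1$.

We have $\omega_f(y,s)\le\omega_f(\chi(y),s)$. Indeed, let $y<0$. If $y+s\le0$, the left-hand side is zero. Otherwise $f(y-s)=f(-y-s)=f(0)$ and $f(y+s)\le f(-y+s)$. The case $y>1$ is symmetric.

With $r$ as in Step 1, put $z(x)=\chi(\phi(x))$ and $\tilde r(x)=\frac23r(z(x))$. Then

$$\omega_g(x,\tilde r(x))\le\omega_f\bigl(\phi(x),r(z(x))\bigr)\le\omega_f\bigl(z(x),r(z(x))\bigr).$$

For every Borel function $H\ge0$ we have $\int_0^1H\circ z\le2\int_{-1/2}^{3/2}H\circ\chi=4\int_0^1H$. So Lemma 5 applies to $g$ and $\tilde r$ with $A=6S$ and $B=4\varepsilon^p$. It gives $t\le26S$ with $\xi_t\le16\varepsilon^p$. By Lemma 3(b), $\tau_\varepsilon(g)\le16t\le416S$.

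*Step 3. Lower bound at $f$.* Let $t$ be the first time at which $\xi_t\le\varepsilon^p/2$. By Lemma 3(b), $t\le2\tau_\varepsilon(f)$. Let $0=b_0<\dots<b_t=1$ be the evaluation points. Let $l_j$ be the smallest length of an interval of $\mathcal P_t$ with endpoint $b_j$, and set $\kappa=2^{-p-1}$. If $b_j$ is the evaluation point nearest to $x$, with ties broken to the left, define

$$r(x)=\max\{|x-b_j|,\ \kappa l_j\}.$$

We first check that $r$ is admissible. If $|x-b_j|\ge\kappa l_j$, the window of $x$ lies in the closure of the interval $I\in\mathcal P_t$ containing $x$. These points contribute at most $\xi_t$ to $\int_0^1\omega_f(x,r(x))^pdx$.

If $|x-b_j|<\kappa l_j$, the window lies in $[b_j-l_j,b_j+l_j]$. Then $\omega_f(x,r(x))^p\le2^{p-1}\sum_I h(I)^p$, where the sum is over the one or two intervals with endpoint $b_j$. These points contribute at most

$$2\kappa l_j\,2^{p-1}\sum_I h(I)^p\le\frac12\sum_I w(I).$$

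Summing over $j$ gives at most $\xi_t$. The total is at most $2\xi_t\le\varepsilon^p$, so $r$ is admissible.

On the half of $I$ next to its endpoint $b_j$, the integral of $1/r$ equals $1+p\ln2+\ln(|I|/l_j)$. Writing $d_j$ for the depth of $(b_{j-1},b_j)$, we get

$$\int_0^1\frac{dx}{r(x)}=2t(1+p\ln2)+\ln2\sum_{j=1}^{t-1}|d_{j+1}-d_j| .$$

At time $t$ the tree has $2(t-1)$ edges, and the paths between consecutive leaves use each edge at most twice. The last sum is therefore at most $4t$. Hence

$$\mathcal S_p(f,\varepsilon)\le(2+6\ln2)\,pt\le13p\,\tau_\varepsilon(f).\qquad\blacksquare$$

## 4 Improvement for special cases

### 4.1 The exact leading term for right-continuous functions

Call $f\in\mathcal M$ *regular* if it is right-continuous on $[0,1)$ and left-continuous at $1$. For such functions, the factor $2$ in front of the logarithm in Theorem 3 can be removed.

**Theorem 5.** *Let $m\ge1$ be an integer and let $\varepsilon>0$ satisfy $2m\varepsilon\le1/e$. Let $\mathcal R$ be the set of regular $f$ with $\mathcal N_p(f,2\varepsilon)\le m+1$. For every $\mu$ and every $f\in\mathcal R$, mid-height GreedyBox makes at most*

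$$pm\log_2\frac1{2m\varepsilon}+9m+7$$

*evaluations. For the Lebesgue measure,*

$$Q_0(\mathcal R,\varepsilon)\ge pm\log_2\frac1{2m\varepsilon}-3m-1 .$$

*Proof.* The lower bound follows from Theorem 2, since $\mathcal G_m\subseteq\mathcal R$.

For the upper bound, fix a $2\varepsilon$-cover of $f$ with $n=m+1$ boxes. Suppose that $(a,b]$ contains none of $c_1,\dots,c_m$. Then, for some $j$, we have $c_{j-1}\le a$, and either $b<c_j$ or $b=c_j=1$. Regularity gives $y_j^-\le f(a)\le f(b)\le y_j^+$, so $(a,b)$ is inner.

A family of pairwise disjoint crossing intervals thus has at most $m$ members. Apply (7) at level $2\varepsilon$. The maximum is attained at $k=m$ because $2m\varepsilon\le1/e$. It remains to add one to $\tau_{2\varepsilon}(f)$ to count the evaluations. $\blacksquare$

### 4.2 Polynomial box-covering numbers

The next bound uses the box-covering numbers at all scales above $\varepsilon$, and holds for every $\mu$.

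**Proposition 6.** *Let $f\in\mathcal M$, $\varepsilon\in(0,1]$ and $J=\lceil p\log_2(1/\varepsilon)\rceil$. Then*

$$\tau_\varepsilon(f)\le1+8\sum_{j=0}^{J-1}\mathcal N_p(f,2^{j/p}\varepsilon).$$

*In particular, if $\mathcal N_p(f,s)\le Cs^{-\alpha}$ for all $s\in[\varepsilon,1]$, with $C,\alpha>0$, then $\tau_\varepsilon(f)\le1+8C\varepsilon^{-\alpha}/(1-2^{-\alpha/p})$.*

*Proof.* Let $\varepsilon_j=2^{j/p}\varepsilon$ and $n_j=\mathcal N_p(f,\varepsilon_j)$. While $\xi_t>\varepsilon_j^p$, the selected interval has weight above $\varepsilon_j^p/(4n_j)$, by Lemma 4(b). The certificate then drops by more than $\varepsilon_j^p/(8n_j)$, by Lemma 3(a). Once it is at most $\varepsilon_{j+1}^p=2\varepsilon_j^p$, it is therefore at most $\varepsilon_j^p$ after $8n_j$ further steps. Since $\xi_1\le1\le\varepsilon_J^p$, summing over $j$ proves the first claim. The second follows by summing a geometric series. $\blacksquare$

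## 5 Conclusion and future works

Of the two logarithms in (1), one can be removed. The other is a search cost that every algorithm pays on some functions. For the Lebesgue measure, the window number measures this cost function by function, and GreedyBox is locally optimal up to a constant factor everywhere.

Three questions remain. Theorem 3 allows measures with atoms, but we have not proved a local lower bound for them. The constant and the power $\eta^4$ in Theorem 1 are probably far from the truth. Finally, it would be interesting to find the analogue of the window number for randomized integration and for noisy evaluations.

## Appendix A. Omitted proofs

### A.1 Proof of Lemma 1

It suffices to show that $r=r_\theta/K$ is admissible in (2).

Set $z_0=0$. While $z_j<1$, set $R_j=r_\theta(z_j)$ and $z_{j+1}=z_j+R_j/2$. Since $r_\theta$ is $1$-Lipschitz, $r_\theta\le3R_j/2$ on $[z_j,z_{j+1}]$. Each of these intervals, except possibly the last, contributes at least $1/3$ to $\Sigma_\theta$. So there are at most $3\Sigma_\theta+1\le4\Sigma_\theta$ of them, and they cover $[0,1]$.

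On $[z_j,z_{j+1}]$ we have $r\le s:=3R_j/(2K)\le R_j/4$. Let $H=\omega_f(z_j,3R_j/4)$. By the definition of $R_j$, we have $H^p\le4\theta/(3R_j)$. For $x\in[z_j,z_{j+1}]$ we have $\omega_f(x,s)\le H$. Moreover,

$$\int_{z_j}^{z_{j+1}}\omega_f(x,s)\,dx=\int_{z_{j+1}-s}^{z_{j+1}+s}f-\int_{z_j-s}^{z_j+s}f\le2sH .$$

Hence $\int_{z_j}^{z_{j+1}}\omega_f(x,s)^pdx\le2sH^p\le4\theta/K$. Summing over $j$ gives

$$\int_0^1\omega_f(x,r(x))^p\,dx\le\frac{16\theta\Sigma_\theta}{K}\le\varepsilon^p.\qquad\blacksquare$$

### A.2 Proof of Lemma 2

*Construction.* For $k\ge1$, let $E_k=\{x\in[0,1]:r_\theta(x)<\rho_{k+1}\}$. These sets decrease with $k$ and are empty for large $k$. We choose finite sets $X_k\subseteq E_k$ by downward induction on $k$, that is, from fine scales to coarse ones. Write $Y_k=\bigcup_{l\ge k}X_l$, so that $Y_k\subseteq E_k$.

Given $Y_{k+1}$, call a point $x\in E_k$ *blocked* at level $k$ if some $z\in Y_{k+1}$ satisfies

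$$5\rho_{k+1}\le|x-z|<2\rho_k,\tag{8}$$

and *free* otherwise. Let $X_k$ be a maximal $2\rho_k$-separated set of free points. Finally, let $\mathcal F=\{(x,k):k\ge1,\ x\in X_k\}$.

*Property 1.* Distinct zones of the same level are disjoint, by separation. Let $x\in X_k$ and $z\in X_l$ with $l>k$. Since $x$ is free at level $k$, there are two cases. If $|x-z|\ge2\rho_k$, the zones are disjoint. If $|x-z|<5\rho_{k+1}$, then $Z_{(z,l)}\subseteq C_{(x,k)}$.

*Property 2.* For $v=(x,k)\in\mathcal F$ we have $x\in E_k$, so

$$w(C_v)\ge12\rho_{k+1}\,\omega_f(x,\rho_{k+1})^p>12\theta.$$

The children of $v$ have disjoint zones contained in $C_v$, and each core is at most half as long as its zone. The cores of the children thus have total length at most $|C_v|/2$, and each has height at most $h(C_v)$. Their total weight is therefore at most $w(C_v)/2$.

Iterating, the cores in the subtree rooted at $v$ have total weight at most $2w(C_v)$. Each of these $n_v$ cores weighs more than $12\theta$. Hence $w(C_v)\ge\theta n_v$.

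*Property 3.* Let $W_k$ be a $5\rho_k$-separated subset of $Y_k$ of largest cardinality, and let $m_k=\#W_k$. A free point of $E_k$ is at distance less than $2\rho_k$ from $X_k$, by maximality. A blocked point is at distance less than $2\rho_k$ from $Y_{k+1}$. So every point of $E_k$ is within $7\rho_k$ of $W_k$, and

$$|E_k|\le14\rho_km_k .\tag{9}$$

We now bound $m_k$. A point of $X_k$ is at distance less than $2\rho_k$ from at most one point of $W_k$. So $W_k$ has at most $\#X_k$ free points.

A blocked point $y\in W_k$ is not in $X_k$, hence it lies in $Y_{k+1}$. It also has a partner $z_y\in Y_{k+1}$ as in (8). Points from two different pairs $\{y,z_y\}$ are at distance more than $5\rho_k-4\rho_k\ge5\rho_{k+1}$. These pairs are therefore disjoint, and their union is a $5\rho_{k+1}$-separated subset of $Y_{k+1}$. So $W_k$ has at most $m_{k+1}/2$ blocked points. We conclude that

$$m_k\le\#X_k+\tfrac12m_{k+1},\qquad\text{and hence}\qquad\sum_{k\ge1}m_k\le2\,\#\mathcal F .$$

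Finally, $1/r_\theta\le\beta^2$ on $[0,1]\setminus E_1$, and $1/r_\theta\le\beta^2/\rho_k$ on $E_k\setminus E_{k+1}$. With (9), this gives

$$\Sigma_\theta\le\beta^2\Bigl(1+14\sum_{k\ge1}m_k\Bigr)\le\beta^2(1+28\,\#\mathcal F).\qquad\blacksquare$$

### A.3 Proof of Lemma 3

(a) Each child has measure at most $\mu(I)/2$. The heights $h',h''$ of the children add up to $h(I)$, so $(h')^p+(h'')^p\le h(I)^p$.

(b) The certificate is non-increasing by (a), and we may assume $\xi_{2t}>0$. Let $w_1\ge\dots\ge w_t$ be the weights in $\mathcal P_t$. Just before the $k$-th split after time $t$, with $k\le t$, at least one of the $k$ heaviest intervals of $\mathcal P_t$ is still present. So the selected interval weighs at least $w_k$, and the certificate drops by at least $w_k/2$. Summing over $k$ gives the claim.

(c) An interval of depth $d$ weighs at most $2^{-d}$, so $\mathcal T_\theta$ is finite. As long as $\mathcal P_t$ contains a member of $\mathcal T_\theta$, GreedyBox splits such a member. Once it contains none, no member can appear later, by (a). The first $\#\mathcal T_\theta$ splits are thus exactly those of the members of $\mathcal T_\theta$. $\blacksquare$

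### A.4 Proof of Lemma 4

(a) If $[a,b]$ contains no knot, then $(a,b)$ is inner. So a crossing interval satisfies $c_j\in(a,b]$ for some $j\in\{1,\dots,n\}$, or $a=c_j$ for some $j\in\{0,\dots,n-1\}$. Each of these $2n$ conditions holds for at most one member of a disjoint family.

(b) Let $\theta=\varepsilon^p/(4n)$. By (a), the crossing intervals of $\mathcal P_t$ have total weight at most $2n\theta=\varepsilon^p/2$.

The inner intervals of $\mathcal P_t$ that lie in $J_j$ have total measure at most $\mu(J_j)$ and total height at most $y_j^+-y_j^-$. Summing over them, the Cauchy–Schwarz inequality gives

$$\sum_I\sqrt{w(I)}\le\Bigl(\sum_I\mu(I)\Bigr)^{1/2}\Bigl(\sum_Ih(I)^p\Bigr)^{1/2}\le\sqrt{A_j}.$$

Since $w(I)\le\sqrt{\theta\,w(I)}$, the total weight of all inner intervals is at most

$$\sqrt\theta\sum_{j=1}^n\sqrt{A_j}\le\sqrt{\theta n\varepsilon^p}=\varepsilon^p/2.\qquad\blacksquare$$

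### A.5 Proof of Lemma 5

Let $\theta=2B/(2A+1)$. Take $I\in\mathcal T_\theta$ and $x\in I$. If $|I|\le r(x)$, the window of $x$ contains the closure of $I$, so $|I|\,\omega_f(x,r(x))^p\ge w(I)>\theta$. In all cases, therefore,

$$\frac1{|I|}\le M(x):=\frac1{r(x)}+\frac{\omega_f(x,r(x))^p}{\theta}.$$

The members of $\mathcal T_\theta$ that contain $x$ have lengths that are distinct powers of two. Their inverse lengths thus add up to at most $2M(x)$. Integrating,

$$\#\mathcal T_\theta=\int_0^1\sum_{I\in\mathcal T_\theta}\frac{\mathbf 1\{x\in I\}}{|I|}\,dx\le2A+\frac{2B}\theta=4A+1 .$$

By Lemma 3(c), at time $t=1+\#\mathcal T_\theta\le4A+2$ we have $\xi_t\le t\theta\le4B$. $\blacksquare$
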